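# The limits of partitioning in Empirical Bayes truth discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben Shabat, Meir and Azriel showed that the aggregated answers of a crowd can be improved by shrinking them toward their mean. They found that this works best when the true answers are similar, and asked how the questions should be partitioned before shrinking. We determine, up to absolute constants, what share of the largest possible improvement a partition can guarantee with $n$ workers and many questions. Grouping similar answers guarantees a share of order $1/n$, the same order as not partitioning. Tuning the shrinkage in each group raises the share to order $1/\log n$, and no mean-preserving shrinkage, linear or not, guarantees more. If groups may interleave, the unmodified estimator obtains a constant share for every prior, and the tuned estimator obtains the whole improvement.

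## 1 Introduction

In 1977, Efron and Morris explained Stein's paradox using the batting averages of eighteen baseball players. Pulling each average toward the common mean predicted the rest of the season better. They then added a nineteenth quantity, the proportion of imported cars in Chicago. Stein's theorem still applies, but if the new number is far from the others, most of the improvement disappears. The usual moral is that one should shrink similar quantities together.

The same issue arises in *truth discovery*, where several workers answer the same numerical questions. Ben Shabat, Meir and Azriel (2022) aggregate the answers to each question and then apply an Empirical Bayes Estimator (EBE) across questions. On some of their datasets, this helps only on subsets of questions whose true answers are close. They leave open how an algorithm should partition the questions to gain the most. We therefore ask:

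**If the questions are partitioned in the best way the data allow, how much of the achievable reduction in error does the EBE deliver?**

We compare with the reduction achieved by the Bayes rule, which no algorithm can exceed. Table 1 gives the answer.

| | EBE as it is | EBE tuned in each group |
|---|---|---|
| Groups of similar answers | $\Theta(1/n)$ | $\Theta(1/\log n)$ |
| Arbitrary groups | $\Theta(1)$, bounded away from $1$ for large $n$ | $1$ |

*Table 1: The share of the Bayes improvement obtained by the best partition as the number of questions grows. There are $n\ge2$ workers of unit variance. Each entry is the worst case over priors of variance at most one.*

Section 2 sets up the model. Section 3 treats groups of similar answers. It gives two examples on which every such grouping fails, and shows that they are the worst possible up to constants. Section 4 shows that the obstacle is the requirement of similarity itself. Section 5 shows that knowledge of the prior is not needed. We then discuss earlier work. All proofs are in the appendices.

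## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. The standard normal density is $\varphi$.

### 2.1 Model and Notation

**Observations.** There are $n$ workers and $m$ questions. The true answers $\mu_1,\dots,\mu_m$ are drawn independently from a prior $G$ of finite variance. Given them, the responses $X_{ij}\sim\mathcal N(\mu_j,\sigma_i^2)$ are independent. The variances $\sigma_i^2$ are known.

**Aggregation.** The best linear unbiased estimator (BLUE) is
$$Y_j=\sigma^2\sum_i\frac{X_{ij}}{\sigma_i^2},\qquad \sigma^2=\Big(\sum_i\sigma_i^{-2}\Big)^{-1}.$$
It is sufficient, and $Y_j=\mu_j+\sigma Z_j$ with $Z_j$ standard normal. For workers of unit variance, $\sigma^2=1/n$. Let $f$ be the density of $Y_j$, which is smooth and positive. Its score and Fisher information are
$$s=f'/f,\qquad I=\int s^2f.$$
We write $s_j=s(Y_j)$.

**Evaluation.** The *benefit* $\mathcal B$ of an algorithm with output $\hat\mu$ is defined by
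$$\tfrac1m E\|\hat\mu-\mu\|^2=\sigma^2-\sigma^4\mathcal B.$$
For workers of unit variance and $\mathcal B\ll n$, this risk is about $1/(n+\mathcal B)$. The benefit thus counts how many extra workers the algorithm is worth.

### 2.2 The Bayes Benchmark

Write $\hat\mu_j=Y_j+\sigma^2g_j$, and call $g$ the *correction*. Tweedie's formula (Robbins, 1956) says that the posterior mean of $\mu_j$ is $Y_j+\sigma^2s_j$. Comparing the risks of the corrections $g$ and $0$ gives
$$\mathcal B=I-\frac1mE\sum_j(g_j-s_j)^2.\tag{1}$$
The largest benefit is therefore $I$, and $I\le\sigma^{-2}$.

### 2.3 Partition Algorithms

**Definition 2.1.** A *partition algorithm* splits the questions into groups and applies one of the following steps to each group $K$. Let $\bar Y_K$ be the mean of the group. Singletons are left unchanged.

- The *plain* step is the EBE:
$$g_j=-\alpha_K\,\frac{Y_j-\bar Y_K}{\sum_{k\in K}(Y_k-\bar Y_K)^2},\qquad \alpha_K=(|K|-3)_+ .$$
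- A *tuned* step uses the same formula with any $\alpha_K\ge0$.
- A *monotone* step is any correction with $\sum_{j\in K}g_j=0$ and $g_j\ge g_k$ whenever $j,k\in K$ and $Y_j<Y_k$.

All choices may depend on the whole response matrix, on $G$, and on independent randomness. The partition is a *clustering* if each group is consecutive in the sorted order of the $Y_j$.

Tuned steps include the positive-part EBE, the generalized EBE of Ben Shabat et al., and the EBE with any variance estimator. Monotone steps include every rule that preserves the group's mean and never moves two answers apart. On the line, $k$-means, single linkage and quantile binning all produce clusterings.

We write $\Gamma_{\rm cl}$, $\Gamma^*_{\rm cl}$ and $\Gamma^\downarrow_{\rm cl}$ for the best benefit of a clustering with plain, tuned and monotone steps. We write $\Gamma_{\rm all}$ and $\Gamma^*_{\rm all}$ for arbitrary partitions with plain and tuned steps. These are taken as $m\to\infty$ with $G$ and $\sigma$ fixed. Upper bounds on them refer to the limit superior, and lower bounds to the limit inferior.

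A single group has limiting benefit $1/(\operatorname{Var}G+\sigma^2)$ (Appendix A). All five quantities lie between this value and $I$.

## 3 Groups of Similar Answers

### 3.1 The Plain Step

**Theorem 3.1.** *Let $\sigma\le1$. Every prior with a density between $\frac45\varphi$ and $\frac65\varphi$ has $\Gamma_{\rm cl}\le C$. Among these priors, the one with density $\varphi(x)\big(1+\frac15\sin(x/\sigma)\big)$ has $I\ge c/\sigma^2$.*

On this prior the Bayes rule removes a fixed percentage of the error, however large the crowd. Every clustering followed by the EBE is worth only a bounded number of workers. The reason is that a cluster can look tight merely because it was selected to be tight, and the EBE then shrinks it too much.

### 3.2 Tuned and Monotone Steps

Tuning removes the excess shrinkage. Our main lower bound shows that an unbounded loss remains, even for nonlinear steps and a single fixed prior.

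**Theorem 3.2.** *Let $G$ have the density*
$$\varphi(x)\Big(1+\frac15\sum_{k\ge1}2^{-k}\sin(2^kx)\Big).$$
*For every $\sigma\le1$,*
$$\Gamma^*_{\rm cl}\le\Gamma^\downarrow_{\rm cl}\le C,\qquad\text{whereas}\qquad I\ge c\log(e/\sigma^2).$$

Each scale between $\sigma$ and $1$ contributes a comparable amount to $I$. The Bayes rule collects all these contributions. A cluster essentially collects only those at scales near its own width.

No prior is worse than this one.

**Theorem 3.3.** *For every prior and every $\sigma$,*
$$\Gamma^*_{\rm cl}\ \ge\ \frac{c\,I}{\log\big(e/(\sigma^2I)\big)}.$$

## 4 Arbitrary Groups

We now let groups interleave. Each group in our constructions consists of answers near two separate values. The answers between those values go to other groups.

**Theorem 4.1.** *For every prior and every $\sigma$,*
$$\Gamma^*_{\rm all}=I\qquad\text{and}\qquad\Gamma_{\rm all}\ge I/14400.$$

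The second statement changes nothing in the EBE. On the prior of Theorem 3.1, the choice of groups alone raises the benefit from $O(1)$ to order $n$. We have not optimized the constant, but it cannot be $1$.

**Proposition 4.2.** *For a Laplace prior and all sufficiently small $\sigma$, we have $\Gamma_{\rm all}\le(1-10^{-4})I$.*

Table 1 now follows. If $\sigma^2=1/n$ and $\operatorname{Var}G\le1$, then $n/(n+1)\le\Gamma_{\rm cl}\le I\le n$. Plain clustering therefore obtains a share of at least $1/(n+1)$. By Theorem 3.3, tuned clustering obtains at least $c/\log n$. The examples in Theorems 3.1 and 3.2 have second moment one and give the matching upper bounds. The last row is Theorem 4.1 and Proposition 4.2.

## 5 Unknown Prior

Definition 2.1 lets the algorithm know $G$, which strengthens the negative results. The positive results do not need this knowledge.

> **Algorithm 1** (for any one of the five classes)
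> 1. Compute the BLUE $Y_1,\dots,Y_m$ and its Gaussian kernel density estimate $\hat f$ with bandwidth $m^{-1/6}$.
> 2. Set $\hat s=\hat f'/\max(\hat f,1/\log m)$.
> 3. Among the corrections allowed in the class, choose $g$ minimizing $\sum_j(g_j-\hat s(Y_j))^2$.
> 4. Return $Y+\sigma^2g$.

**Proposition 5.1.** *For every prior, the benefit of Algorithm 1 is within $o(1)$ of the best benefit in its class as $m\to\infty$.*

For clusterings, step 3 is a dynamic program over the sorted answers. We make no claim about its running time for arbitrary partitions.

## 6 Related work

Efron and Morris (1973) studied whether prespecified groups should be shrunk together or separately. George (1986) combined such estimators while retaining minimaxity. Weinstein et al. (2018) form groups according to known variances. In these works the candidate groups do not depend on the values being shrunk.

The closest work is that of Srinath and Venkataramanan (2018), who cluster the observations and shrink each cluster toward an attractor. They compute the selection bias of a cluster's mean and correct for it. They also report, from simulations, that shrinking toward the uncorrected means has significantly higher risk. Theorems 3.1–3.3 give the worst-case order of the loss from using uncorrected means, optimized over all clusterings. Their corrected estimators do not preserve cluster means, so our lower bounds do not apply to them.

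Nonparametric Empirical Bayes methods attain the benchmark $I$ without partitions (Zhang, 1997; Jiang and Zhang, 2009). The kernel step in Algorithm 1 is a standard device from that literature. Our positive results concern what can be done by choosing groups, and do not offer a smaller risk than those methods.

Feng et al. (2024) study the best decreasing approximation of a score. This is the one-cluster case of our monotone class, and we use the same quantile coordinates.

The series in Theorem 3.2 is a classical example from the theory of Zygmund (1945). The last step in the proof of Theorem 3.3 is a logarithmic interpolation in the manner of Brezis and Gallouet (1980).

## 7 Conclusion

In the worst case, grouping questions whose aggregated answers are similar loses a factor of order $n$ in benefit with the plain EBE. It loses a factor of order $\log n$ with the best mean-preserving shrinkage. Interleaved groups lose at most a constant factor.

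These results concern many questions and partitions chosen from the responses. They do not cover side information about the questions. We also do not claim that Algorithm 1 dominates the BLUE for every fixed $m$ and $\mu$. The best constant in Theorem 4.1 remains open.

## Appendix A: The Value of a Group

For a given class, let
$$V_m=\max_g\frac1m\sum_j(2g_js_j-g_j^2),$$
where $g$ ranges over the allowed corrections. These form a finite union of points or closed convex cones, so the maximum is attained. By (1), the best benefit is $EV_m$. Since $0\le V_m\le\frac1m\sum s_j^2$, the $V_m$ are uniformly integrable. It therefore suffices to bound $\limsup V_m$ and $\liminf V_m$ almost surely.

For a distribution $P$ with variance $v_P>0$, put $\kappa_P=-\operatorname{Cov}_P(Y,s(Y))$. A group with empirical distribution $P$ and correction $-\lambda(Y_j-\bar Y_K)$ contributes $2\lambda\kappa_P-\lambda^2v_P$ per question. The plain step has $\lambda=(1-3/|K|)_+/v_P$. So the values per question of a large plain group and of an optimally tuned group are
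$$\gamma(P)=\frac{2\kappa_P-1}{v_P},\qquad\gamma^*(P)=\frac{(\kappa_P)_+^2}{v_P}.$$

For an interval $J$ with endpoints $a<b$, let $\pi_J=\int_Jf$. The symbols $\bar y_J,v_J,\kappa_J,\gamma(J),\gamma^*(J)$ refer to the law of $Y$ given $Y\in J$, with $\bar y_J$ its mean. Integration by parts gives
$$\pi_J\kappa_J=\pi_J-f(a)(\bar y_J-a)-f(b)(b-\bar y_J),\tag{2}$$
where terms at infinite endpoints vanish. In particular, $\kappa_J\le1$ and $\gamma(\mathbb R)=1/(\operatorname{Var}G+\sigma^2)$.

**Lemma A.1.** *With suprema over finite families of disjoint intervals,*
$$\Gamma^*_{\rm cl}\ge\sup\sum_J\pi_J\gamma^*(J),\qquad\Gamma_{\rm cl}\le\sup\sum_J\pi_J\gamma(J).$$

*Proof.* For the first bound, group the answers in each interval, leave the rest as singletons, and use the law of large numbers.

For the second, fix $\varepsilon,T>0$. Choose $\eta>0$ so that $s$ oscillates by at most $\varepsilon$ on every interval that meets $[-T,T]$ and has probability at most $2\eta$. Identify a cluster with the smallest interval containing its answers. The empirical integrals of $1,y,y^2,s,ys$ converge almost surely, uniformly over intervals. For large $m$ there are three kinds of clusters.

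- Clusters with fewer than $\eta m$ answers that meet $[-T,T]$ contribute at most $\varepsilon^2$ in total. Indeed, $g$ sums to zero on each cluster, so a constant may be subtracted from $s$ there.
- The other clusters with fewer than $\eta m$ answers contribute at most $\int_{|y|>T}s^2f+o(1)$.
- There are at most $1/\eta$ remaining clusters. Each has $\pi_J\ge\eta/2$, so $v_J$ is bounded below, because $f$ is bounded. Each contributes $\pi_J\gamma(J)+o(1)$, uniformly.

Let $\varepsilon\to0$ and $T\to\infty$. ∎

## Appendix B: Proofs

### B.1 Theorem 3.1

In B.1 and B.2, let $\tau^2=1+\sigma^2\in[1,2]$, and let $\phi$ be the $\mathcal N(0,\tau^2)$ density.

**The bound on clustering.** We have $\frac45\phi\le f\le\frac65\phi$. Given an interval $J$, let $z$ be the point of its closure nearest to zero. Put
$$r=\frac1{4(1+|z|)},\qquad t=\tfrac35\phi(z).$$
Then $f\le2t$ on $J$, and $f\ge\frac45e^{-1/4}\phi(z)\ge t$ on $[z-r,z+r]$.

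If $|J|\le r$, then (2) gives $\pi_J(2\kappa_J-1)\le2t|J|-2t|J|=0$.

If $|J|>r$, then $\pi_J\ge tr$, so the conditional density on $J$ is at most $2/r$. A density bounded by $M$ has variance at least $1/(12M^2)$. Hence $\gamma(J)\le1/v_J\le48/r^2$.

In both cases, $\pi_J\gamma(J)\le768\int_J(1+|y|)^2f$. Lemma A.1 gives $\Gamma_{\rm cl}\le C$.

**The Fisher information.** Consider a prior density $\varphi(x)(1+\sum_k\epsilon_k\sin\nu_kx)$ with $\epsilon_k,\nu_k>0$ and $\sum\epsilon_k\le\frac15$. Gaussian convolution gives $f=\phi\cdot(1+w)$, where $w$ is odd, $|w|\le\frac15$, and
$$w'(y)=\sum_ka_k\cos\omega_ky,\qquad\omega_k=\frac{\nu_k}{\tau^2},\qquad a_k=\epsilon_k\omega_ke^{-\nu_k^2\sigma^2/(2\tau^2)}.$$
The integral $\int\phi\cos(\omega y)\cos(\omega'y)$ is nonnegative, and is at least $\frac12$ when $\omega=\omega'$. The odd terms in $f'^2/f$ integrate to zero, so
$$I=\frac1{\tau^2}+\int\frac{\phi\,w'^2}{1+w}\ \ge\ \frac12+\frac5{12}\sum_ka_k^2.\tag{3}$$
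A single term with $\epsilon_1=\frac15$ and $\nu_1=1/\sigma$ gives $I\ge c/\sigma^2$. ∎

### B.2 Theorem 3.2

Here $\omega_k=2^k/\tau^2$ and $0<a_k\le\frac15$. Also $a_k\ge e^{-1/2}/10$ whenever $2^k\sigma\le1$. So (3) gives the bound on $I$.

**Step 1: passing to the limit.** Let $F$ be the distribution function of $Y$, and let $Y_{(1)}<\dots<Y_{(m)}$ be the sorted answers. Define $s^{(m)}(t)=s(Y_{(\lceil mt\rceil)})$ on $(0,1)$. Almost surely, $s^{(m)}\to s\circ F^{-1}$ pointwise and the $L^2$ norms converge. The convergence therefore holds in $L^2(0,1)$.

Let $\mathcal K$ be the set of step functions on $(0,1)$ that are nonincreasing, with integral zero, on each piece of some finite partition into intervals. Every allowed correction, listed in the sorted order of the answers, defines a member of $\mathcal K$. Hence
$$V_m\le\|s^{(m)}\|^2-\operatorname{dist}(s^{(m)},\mathcal K)^2.$$
The right side is continuous in $s^{(m)}$. After a change of variables,
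$$\Gamma^\downarrow_{\rm cl}\le\sup\sum_J\int_J(2gs-g^2)f.$$
The supremum is over finite partitions of $\mathbb R$ into intervals, and over step functions $g$ that are nonincreasing on each $J$ with $\int_Jgf=0$.

Put $\|g\|_J^2=\int_Jg^2f$ and $M_J^2=\int_Je^{|y|}f$. We will prove
$$\Big|\int_Jgf'\Big|\le C\|g\|_JM_J.\tag{4}$$
Then $J$ contributes at most $C^2M_J^2$. Since $\int e^{|y|}f\le C$, the theorem follows.

We have $f'=-y\tau^{-2}f+\phi w'$. The first term satisfies (4) by Cauchy–Schwarz. For the second, set $d=\min(1,|J|)$ and split the frequencies at $2/d$.

**Step 2: low frequencies.** Let $L=\sum_{\omega_k<2/d}a_k\cos\omega_ky$. Then $|L|\le C\log(4/d)$. If $d<1$, the oscillations on $J$ satisfy
$$\operatorname{osc}L\le d\sum_{\omega_k<2/d}a_k\omega_k\le C,\qquad\operatorname{osc}w\le\sum_ka_k\min(d,2/\omega_k)\le Cd\log(4/d).$$
So $L/(1+w)$ oscillates on $J$ by at most $C+Cd\log^2(4/d)\le C$. If $d=1$, the same holds because $L$ is bounded. Since $\int_Jgf=0$,
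$$\Big|\int_Jg\phi L\Big|=\Big|\int_Jgf\,\frac L{1+w}\Big|\le C\int_J|g|f\le C\|g\|_JM_J.$$

**Step 3: high frequencies.** Fix $\omega\ge2/d$. Let $a<b$ be the endpoints of $J$. Let $U$ be the part of $J$ within $1/\omega$ of a finite endpoint.

If $a$ is finite, choose a continuity point $a'\in(a,a+1/\omega)$ of $g$ with
$$|g\phi|(a')\le\omega\int_a^{a+1/\omega}|g|\phi.$$
Otherwise take $a'=-\infty$, where $g\phi$ vanishes. Choose $b'$ in the same way.

Since $g$ is nonincreasing,
$$\int_{a'}^{b'}\phi\,|dg|=(g\phi)(a')-(g\phi)(b')+\int_{a'}^{b'}g\phi'.$$
So the variation of $g\phi$ on $(a',b')$ is at most $|g\phi|(a')+|g\phi|(b')+2\int_J|g\phi'|$. Integrate by parts on $(a',b')$, and bound the rest of $J$ directly. This gives
$$\Big|\int_Jg\phi\cos\omega y\Big|\le3\int_U|g|\phi+\frac2\omega\int_J|g\phi'|.$$

Let $z$ be as in B.1. For $y\in J$ with $|y-z|\le1$, we have $\phi(z)\le e^{|y|}\phi(y)$. Hence $d\,\phi(z)\le CM_J^2$, and
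$$\int_U\phi\le\frac{2\phi(z)}\omega\le\frac{CM_J^2}{\omega d}.$$
Also $|\phi'|\le|y|\phi$. By Cauchy–Schwarz,
$$\Big|\int_Jg\phi\cos\omega y\Big|\le C(\omega d)^{-1/2}\|g\|_JM_J.$$
The sum over $\omega_k\ge2/d$ is geometric. This proves (4). ∎

### B.3 Theorem 3.3

Let $u=\sqrt f$. Norms are in $L^2(\mathbb R)$, so $\|u\|=1$ and $\|u'\|^2=I/4$. We first show that a cluster gains whenever $u$ rises moderately above a chord.

**Lemma B.1.** *Let $\ell$ be the affine function agreeing with $u$ at the endpoints of a bounded interval $J=(a,b)$. If $0\le u-\ell\le\min(u(a),u(b))$ on $J$, then*
$$\pi_J\gamma^*(J)\ge c\,|J|^{-3}\Big(\int_J(u-\ell)\Big)^2.$$

*Proof.* The claim involves only the restriction of $u$ to $J$. It is invariant under affine changes of variable and under multiplying $u$ by a constant. So take $J=(0,1)$ and $u(0)=\beta\le u(1)=1$.

Put $W=\int(u-\ell)$ and $R=\int(u^2-\ell^2)$. Then $W\le\beta$ and $2\beta W\le R\le3W$. By (2),
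$$\pi_J^2\kappa_J=\Big(\int u^2\Big)^2-\int(\beta^2y+1-y)u^2.$$
Direct integration gives
$$\int\ell^2=\frac{1+\beta+\beta^2}3,\qquad\int(\beta^2y+1-y)\ell^2=\frac{1+2\beta+6\beta^2+2\beta^3+\beta^4}{12}.$$
Since $\beta^2y+1-y\le1$,
$$\begin{aligned}\pi_J^2\kappa_J&\ge\frac{(1-\beta)^2(1+4\beta+\beta^2)}{36}+\frac{2\beta^2+2\beta-1}3R+R^2\\&\ge\Big(\frac{1-\beta^2}6-R\Big)^2+\frac23\beta R.\end{aligned}$$

If $\beta\le1/36$, then $R\le1/12$, and the square is at least $1/169\ge W/5$. Otherwise, the last term is at least $\frac43\beta^2W\ge W/972$. Finally, $\pi_J\le4$ and $v_J\le\frac14$. Therefore
$$\pi_J\gamma^*(J)=\frac{(\pi_J^2\kappa_J)^2}{\pi_J^3v_J}\ge cW^2.\qquad∎$$

Let $S$ be the first supremum in Lemma A.1, and put
$$D_r(y)=2u(y)-u(y-r)-u(y+r).$$
Its positive and negative parts are $D_r^+$ and $D_r^-$.

**Step 1: $\|D_r^+\|^2\le CSr^2$.** Fix $y$ with $D_r(y)>0$. Let $S_y$ be the supremum defining $S$, restricted to subintervals of $[y-r,y+r]$. On this window, let $\ell$ be the chord of $u$, and set
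$$H=\max(u-\ell)\ge D_r(y)/2,\qquad A(t)=\int(u-\ell-t)_+.$$

For $t\in[H/2,H)$, each component of $\{u>\ell+t\}$ satisfies Lemma B.1 with chord $\ell+t$. Indeed, $u-\ell-t\le t\le\ell+t$ there. For almost every $t$, the components have total length $-A'(t)$. Cauchy–Schwarz gives
$$A(t)^2\le CS_y\sum_J|J|^3\le CS_y(-A'(t))^3.$$
Thus $-(A^{1/3})'\ge cS_y^{-1/3}$. Integrating over $[H/2,H)$ gives $A(H/2)\ge cH^3/S_y$. Since $A(H/2)\le Hr$, we obtain
$$S_y\ge c\,D_r^+(y)^2/r.$$
Sum over the windows centered at $y+2r\mathbb Z$, then average over $y\in[0,2r]$. This proves the claim.

**Step 2: $\|D_r\|^2\le CSr^2$.** Define $T\psi(y)=\psi(y-r)+2\psi(y)+\psi(y+r)$. Then $TD_r=D_{2r}$, so
$$0\le TD_r^-\le TD_r^++D_{2r}^-.$$
For $\psi\ge0$, we have $\sqrt6\|\psi\|\le\|T\psi\|\le4\|\psi\|$. Let $Q^\pm=\sup_r\|D_r^\pm\|/r$, which is at most $2\|u'\|<\infty$. We get $\sqrt6Q^-\le4Q^++2Q^-$. Hence $Q^-\le9Q^+$, and the claim follows from Step 1.

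**Step 3: counting scales.** The unitary Fourier transform of $D_r$ is $(2-2\cos r\xi)\hat u(\xi)$. For $1\le r|\xi|\le2$, the square of this multiplier is at least $r^2\xi^2/5$. By Step 2, each band $1/r\le|\xi|\le2/r$ contributes at most $CS$ to
$$\int\xi^2|\hat u|^2=I/4.$$

We have $s=-\sigma^{-1}E[Z\mid Y]$ and $f''/f=\sigma^{-2}E[Z^2-1\mid Y]$. Since $u''=u\,(f''/(2f)-s^2/4)$, Jensen's inequality gives $\|u''\|\le2\sigma^{-2}$.

The frequencies $|\xi|\ge8/(\sigma^2\sqrt I)$ therefore contribute at most $I/16$. So do the frequencies $|\xi|\le\sqrt I/4$, because $\|u\|=1$. The rest are covered by $\lceil\log_2(32/(\sigma^2I))\rceil$ bands. Hence
$$I/8\le CS\log\big(e/(\sigma^2I)\big),$$
and Lemma A.1 completes the proof. ∎

### B.4 Theorem 4.1

Choosing groups is a packing problem. Its dual assigns a price to each answer.

**Lemma B.2.** *Let $(\Gamma,\gamma^\circ)$ be either $(\Gamma_{\rm all},\gamma)$ or $(\Gamma^*_{\rm all},\gamma^*)$. There are a measurable $h\ge0$ with $\int hf\le\Gamma$ and a set $\Omega$ of full measure such that*
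$$p\,h(a)+q\,h(b)\ge\gamma^\circ(p\delta_a+q\delta_b)\tag{5}$$
*for all $a<b$ in $\Omega$ and all $p=1-q\in(0,1)$.*

*Proof.* Divide $[-N,N)$ into cells of length $1/N$. A *pattern* consists of two nonadjacent cells and proportions $p,q$ that are positive multiples of $1/N$ with sum one. Its value is the infimum of $\gamma^\circ(P)$ over distributions giving those masses to the two cells. For such distributions, $v_P$ is bounded away from zero and $\kappa_P$ is bounded.

Consider the finite linear program that assigns masses $x\ge0$ to patterns and maximizes their total value. A pattern uses masses $px$ and $qx$ from its cells. No cell may be used beyond its probability under $f$.

Fix an optimal solution and $\eta>0$. Almost surely, for large $m$, there are enough answers to form one group of size $N\lfloor(1-\eta)mx/N\rfloor$ for each pattern, with the prescribed proportions. Leave the other answers as singletons. By Appendix A, on letting $\eta\to0$, the value of the program is at most $\Gamma$.

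Linear programming duality gives a function $h_N\ge0$, constant on cells and zero elsewhere, with $\int h_Nf\le\Gamma$. For every pattern, the weighted average of $h_N$ on its two cells is at least its value.

Fix $a<b$ and $p$. Use the cells containing $a$ and $b$, with proportions tending to $p$ and $q$. Since $s$ is continuous and $h_N\ge0$,
$$\liminf_N\big(p\,h_N(a)+q\,h_N(b)\big)\ge\gamma^\circ(p\delta_a+q\delta_b).$$

Komlós's theorem (1967) states that a bounded sequence in $L^1$ of a probability space has a subsequence whose Cesàro means converge almost everywhere to an integrable function. Let $h$ be this limit, and $\Omega$ the set of convergence. Then (5) holds, and Fatou's lemma gives $\int hf\le\Gamma$. ∎

For $P=p\delta_a+q\delta_b$ and $d=b-a$, we have
$$v_P=pqd^2,\qquad\kappa_P=pqd\,(s(a)-s(b)).$$
In each case it remains to bound $\int hf$ from below.

**The tuned step.** Suppose $a<b$ and $s(a)>0>s(b)$. Taking $p=|s(b)|/(s(a)+|s(b)|)$ in (5) gives
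$$\frac{h(a)}{s(a)}+\frac{h(b)}{|s(b)|}\ge s(a)+|s(b)|.\tag{6}$$
The measures $(f')_+dy$ and $(f')_-dy$ have the same finite mass. Their distribution functions differ by $f>0$, so their quantile functions satisfy $a(t)<b(t)$. For almost every $t$, both points lie in $\Omega$ and $s(a(t))>0>s(b(t))$. Integrating (6) over $t$ gives
$$\int hf\ge\int|s||f'|=I.$$
Thus $\Gamma^*_{\rm all}=I$.

**The plain step.** Now (5) reads
$$2(s(a)-s(b))\le pd\,h(a)+qd\,h(b)+\frac1{pd}+\frac1{qd}.$$
Choosing $qd=\min(d/2,h(b)^{-1/2})$ gives
$$s(b)\ge s(a)-\frac{d\,h(a)}2-\frac2d-\sqrt{h(b)}.\tag{7}$$

Let $u=\sqrt f$ and $\zeta=u\sqrt h$, so that $\|\zeta\|^2=\int hf$. Define
$$M\psi(a)=\sup_{x>0}\frac1x\int_a^{a+x}|\psi|.$$
The one-sided maximal inequality of Hardy and Littlewood (1930) states that $\|M\psi\|\le2\|\psi\|$ in $L^2(\mathbb R)$. We claim that for almost every $a$ with $u'(a)>0$,
$$u'(a)\le\max\big\{\tfrac14M(u')(a),\ 15\,M\zeta(a)\big\}.\tag{8}$$

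Almost every $a$ lies in $\Omega$ and has $\zeta(a)\le M\zeta(a)$. Suppose (8) fails at such a point. Put $\lambda=u'(a)/u(a)$ and change variable to $x=\lambda(y-a)$. Divide $u,s,h$ by $u(a),\lambda,\lambda^2$, respectively. Inequality (7) is unchanged, and now
$$u(0)=u'(0)=1,\qquad s(0)=2,\qquad M(u')(0)<4,\qquad\sqrt{h(0)}\le M\zeta(0)<\tfrac1{15}.$$
In particular, $u(1/8)\ge\frac12$ and $u(16)\le65$.

Since $u'=su/2$, inequality (7) gives
$$u'(x)\ge(0.9-1/x)u(x)-\zeta(x)/2\qquad\text{for almost every }x\in(0,16).$$
With $k(x)=xe^{-0.9x}$, this says $(ku)'\ge-k\zeta/2$.

The least nonincreasing majorant of $k$ on $(0,\infty)$ has integral $3/(0.81e)<1.37$. It is a mixture of indicators of intervals $(0,x)$, so $\int_0^\infty k\zeta\le1.37\,M\zeta(0)$. Integrating from $1/8$ to $16$ now yields
$$0.001>65\,k(16)\ge\tfrac12k(1/8)-\tfrac{1.37}{30}>0.055-0.046.$$
This contradiction proves (8).

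Condition (5) is invariant under reflection of the line. So the same bound holds for $|u'|$ where $u'<0$, with the left-sided maximal function. Squaring and integrating both bounds,
$$\|u'\|^2\le2\Big(\tfrac4{16}\|u'\|^2+900\|\zeta\|^2\Big).$$
Since $\|u'\|<\infty$, we conclude that
$$I=4\|u'\|^2\le14400\int hf\le14400\,\Gamma_{\rm all}.\qquad∎$$

### B.5 Proposition 4.2

Rescaling the prior and the noise together leaves $\Gamma_{\rm all}/I$ unchanged. So take the prior density $\frac12e^{-|x|}$, and put $t_j=-\operatorname{sgn}Y_j$.

Write $\langle\cdot\rangle$ for the average over one group. We claim that every plain group satisfies
$$\langle(g-t)^2\rangle\ge\tfrac1{16}\langle1_{\{|Y|\ge6\}}\rangle.\tag{9}$$

We may assume the left side is at most $1/16$. Then $\frac34\le\langle g^2\rangle^{1/2}\le\frac54$. Also $|\langle t\rangle|\le\frac14$, because $\langle g\rangle=0$. So at least $3/8$ of the group lies on each side of zero.

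The correction is an affine function $g(y)=-\lambda(y-\bar Y_K)$ with $\langle g^2\rangle=\lambda(1-3/|K|)_+\le\lambda$. Hence $\lambda\ge9/16$. On one side of zero we have $|g(y)|\ge|g(0)|$, so $|g(0)|\le\frac54\sqrt{8/3}<2.05$. For $|y|\ge6$, it follows that $|g(y)|\ge\frac{27}8-2.05>\frac54$. This proves (9).

Sum (9) over the groups. By (1) and the triangle inequality, for every $m$,
$$\sqrt{I-\mathcal B}\ge\tfrac14\sqrt{\Pr(|Y|\ge6)}-\sqrt{E(s(Y)+\operatorname{sgn}Y)^2}.$$
Here $s(Y)=-E[\operatorname{sgn}\mu\mid Y]$. So $I\le1$, and the last expectation is at most $4\Pr(\operatorname{sgn}\mu\ne\operatorname{sgn}Y)$, which tends to zero with $\sigma$. Also $\Pr(|Y|\ge6)\to e^{-6}$. Since $e^{-6}/16>10^{-4}$, the result follows. ∎

### B.6 Proposition 5.1

Let $F$ and $F_m$ be the true and empirical distribution functions of the $Y_j$. All derivatives of $f$ are bounded. Integration by parts therefore gives
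$$\|\hat f-f\|_\infty+\|\hat f'-f'\|_\infty\le C_\sigma\big(m^{1/3}\|F_m-F\|_\infty+m^{-1/6}\big),$$
where $C_\sigma$ depends only on $\sigma$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\|F_m-F\|_\infty^2\le C/m$. So the supremum norm of $\hat s-f'/\max(f,1/\log m)$ tends to zero in mean square. By dominated convergence, $f'/\max(f,1/\log m)\to s$ in $L^2(f)$.

Write $|x|_m^2=\frac1mE\sum_jx_j^2$, and evaluate $s$ and $\hat s$ at the $Y_j$. We have shown that $|\hat s-s|_m\to0$. Let $g$ be the correction chosen by Algorithm 1, and let $g^\circ$ attain $V_m$. Then
$$|g-s|_m\le|g^\circ-\hat s|_m+|\hat s-s|_m\le|g^\circ-s|_m+2|\hat s-s|_m.$$
Since $|g^\circ-s|_m^2\le I$, identity (1) completes the proof. ∎
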